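# The Fréchet Subdifferential of a Sum in Arbitrary Banach Spaces under a Separability Condition on Subgradients

Claude

*Autonomous unpublished manuscript*

We prove the fuzzy sum rule for Fréchet subdifferentials, for a finite uniformly lower semicontinuous family of functions, in an arbitrary Banach space. The usual assumption on the space is replaced by one on each summand: on a rich family of separable subspaces, its Hadamard subgradients which are not Fréchet subgradients form a norm separable set. This is automatic in Asplund spaces and for convex functions. In a separable space, no nonseparable weak\* analytic set can be allowed instead. The rule comes with an Osgood type bound on the subgradients, which is optimal already on the real line. We deduce comparison and singlevaluedness results for Hamilton-Jacobi equations within the same class of functions.

## 1. Introduction

The purpose of this paper is to show that Fréchet subdifferential calculus remains available outside Asplund spaces, under a separability condition on the subgradients of the functions involved.

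El Haddad and Deville [1, Theorem 2.1] proved the following on a space with a $\mathcal C^1$ Lipschitz bump function. If $u_1$ is lower semicontinuous and $u_2$ is uniformly continuous, then every viscosity subgradient of $u_1+u_2$ is close in norm to a sum $p_1+p_2$ of viscosity subgradients of $u_1$ and $u_2$, taken at nearby points $x_1$ and $x_2$. Rules of this kind originate with Ioffe [2]. Fabian [3] showed that the rule for Fréchet subdifferentials, with one Lipschitz summand, characterizes Asplund spaces.

Borwein and Ioffe [4] and Borwein and Zhu [5] replaced uniform continuity by uniform lower semicontinuity of the family, and [5] added the estimate $\|p_i\|\,\|x_1-x_2\|<\varepsilon$. For the present form of the theory in Asplund spaces, see Lassonde [6], Fabian, Kruger and Mehlitz [7] and, for infinite sums, [8]. Some condition linking the summands is needed in every infinite dimensional space [9]. Outside Asplund spaces, the general nonconvex rules that we know of use a subdifferential larger than the Fréchet one; see [5], [6], [10].

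In section 2, we prove the rule with Fréchet subgradients in every Banach space, for uniformly lower semicontinuous families of functions that we call *tame*. All functions on an Asplund space are tame, so this contains the sum rules of [1] and [3]. We also sharpen the estimate of [5] to $\omega(\|p_i\|)\,\|x_1-x_2\|<\varepsilon$, for any positive nondecreasing $\omega$ with $\int^\infty dt/\omega(t)=\infty$. The conclusion is therefore stronger even under the assumptions of [1]. Smooth variational principles are not available in our setting, and we replace them by Theorem 2.5, which holds in every Banach space.

In section 3, we examine in what sense these results are optimal. Section 4 contains applications to Hamilton-Jacobi equations.

Let us fix the terminology. Banach spaces are real, $B(x,r)$ is a closed ball, and $B^*$ is the closed unit ball of the dual space under consideration. Let $u:X\to\mathbb R\cup\{+\infty\}$, $x\in\operatorname{dom}u$ and $\varepsilon\ge0$. We set
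$$\partial_\varepsilon u(x)=\Big\{p\in X^*;\ \liminf_{h\to0}\frac{u(x+h)-u(x)-\langle p,h\rangle}{\|h\|}\ge-\varepsilon\Big\}.$$
The *Fréchet subdifferential* is $\partial_Fu(x)=\partial_0u(x)$. The *Hadamard subdifferential* is the larger set
$$\partial_Hu(x)=\{p\in X^*;\ \langle p,h\rangle\le du(x;h)\text{ for all }h\},\qquad du(x;h)=\liminf_{t\downarrow0,\ h'\to h}\frac{u(x+th')-u(x)}t .$$
All these sets are empty when $x\notin\operatorname{dom}u$.

The viscosity subdifferential $D^-u(x)$ of [1] consists of the derivatives $\varphi'(x)$ of the $\mathcal C^1$ functions $\varphi$ such that $u-\varphi$ has a local minimum at $x$. The following is well known; see [11, Section VIII.1].

**Fact 1.1.** *If $X$ has a $\mathcal C^1$ Lipschitz bump function, then $D^-u(x)=\partial_Fu(x)$.*

One inclusion is obvious. If $p\in\partial_Fu(x)$, there is a nondecreasing $\mathcal C^1$ function $\theta$ with $\theta(0)=\theta'(0)=0$ such that $u(x+h)\ge u(x)+\langle p,h\rangle-\theta(\|h\|)$ for small $h$. Leduc's construction gives a Lipschitz function $\nu\ge\|\cdot\|$ which vanishes at $0$ and is $\mathcal C^1$ elsewhere. Then $\varphi=p-\theta(\nu(\cdot-x))$ is a suitable test function.

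Following Borwein and Moors [12], a family $\mathcal R$ of closed separable subspaces of $X$ is called *rich* if every separable subspace lies in a member of $\mathcal R$, and $\overline{\bigcup Y_n}\in\mathcal R$ for every increasing sequence $(Y_n)$ in $\mathcal R$.

**Definition 1.2.** Let $U\subset X$ be open. The function $u$ is *tame* on $U$ if, for every $Y$ in some rich family, the set
$$\bigcup_{y\in Y\cap U}\Big(\partial_H(u|_Y)(y)\setminus\partial_F(u|_Y)(y)\Big)$$
is norm separable in $Y^*$. It is an *Asplund function* on $U$ if the same holds for the larger set $\bigcup_{y\in Y\cap U}\partial_H(u|_Y)(y)$.

When $X$ is separable, only $Y=X$ has to be considered. Neither condition presupposes that $u$ has any Fréchet subgradient. The name "Asplund function" is borrowed from Tang [13], who studied the convex case. Separable sets of Gâteaux derivatives also occur in the work of Lindenstrauss and Preiss [14] on Lipschitz maps.

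**Fact 1.3.** *Every convex function is tame on $X$. The following are Asplund functions on $X$, and hence tame:*

(a) *every function, if $X$ is an Asplund space;*

(b) *$g\circ T$, where $T$ is a $\mathcal C^1$ map from $X$ into an Asplund space $Z$ and $g:Z\to\mathbb R$ is locally Lipschitz;*

(c) *every locally Lipschitz function whose Clarke subgradients all lie in one weakly compactly generated subspace of $X^*$.*

For a convex function, $\partial_H$ and $\partial_F$ both equal the subdifferential of convex analysis. Now let $Y$ be any closed separable subspace and $q\in\partial_H(u|_Y)(y)$.

In case (a), $Y^*$ is separable. In case (b), let $Z_0$ be the closed span of $T(Y)$. We have $\langle q,h\rangle\le C\|T'(y)h\|$ on $Y$ for some $C$. By the Hahn-Banach theorem, $q=\zeta\circ T'(y)|_Y$ with $\zeta\in Z_0^*$. So $q$ lies in a fixed continuous image of the separable space $Y\times Z_0^*$. In case (c), $q$ is dominated on $Y$ by the Clarke directional derivative of $u$ at $y$, so it extends to a Clarke subgradient. It remains to recall that weakly compact subsets of $Y^*$ are norm separable.

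For example, (b) covers the functions on $\ell^1$ which are Lipschitz for the $\ell^2$ norm. It also covers the functionals $\int_0^1\phi(x(t))\,dt$ on $C[0,1]$ or $L^\infty[0,1]$, with $\phi$ Lipschitz. Case (c) covers every locally Lipschitz function on $L^\infty[0,1]$ whose Clarke subgradients belong to $L^1[0,1]$.

We use the condition of [4], [5] in the following form; its variants are compared in [7].

**Definition 1.4.** The family $(u_1,\dots,u_k)$ is *uniformly lower semicontinuous near $x_0$* if there is $r>0$ with the following property. Whenever $x_{i,n}\in B(x_0,r)\cap\operatorname{dom}u_i$ and $\operatorname{diam}\{x_{1,n},\dots,x_{k,n}\}\to0$, there are $y_n\in X$ such that
$$\|y_n-x_{1,n}\|\to0\qquad\text{and}\qquad\limsup_n\sum_i\big(u_i(y_n)-u_i(x_{i,n})\big)\le0 .$$

This holds if all the functions except one, say $u_j$, are finite and uniformly continuous near $x_0$: take $y_n=x_{j,n}$.

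Finally, an *Osgood function* is a nondecreasing $\omega:[0,\infty)\to(0,\infty)$ such that $\int_0^\infty dt/\omega(t)=\infty$. Examples are $1+t$ and $(1+t)\log(e+t)$.

## 2. The Fréchet subdifferential of a sum of tame functions

Our main result is the following.

**Theorem 2.1.** *Let $X$ be any Banach space and let $u_1,\dots,u_k:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous. Assume that the family is uniformly lower semicontinuous near $x_0$ and that each $u_i$ is tame on an open neighbourhood $U$ of $x_0$. Let $p\in\partial_F(u_1+\dots+u_k)(x_0)$. Then, for every $\varepsilon>0$ and every Osgood function $\omega$, there are $x_i\in X$ and $p_i\in\partial_Fu_i(x_i)$ such that:*

(1) $\|x_i-x_0\|<\varepsilon$ *for all $i$;*

(2) $|u_i(x_i)-u_i(x_0)|<\varepsilon$ *for all $i$;*

(3) $\|p_1+\dots+p_k-p\|<\varepsilon$;

(4) $\omega\big(\max_i\|p_i\|\big)\,\operatorname{diam}\{x_1,\dots,x_k\}<\varepsilon$.

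One summand may be exempted from the separability assumption, provided the others are Asplund functions and we accept an $\varepsilon$-subgradient for it.

**Theorem 2.2.** *In Theorem 2.1, replace the tameness assumption by the assumption that $u_2,\dots,u_k$ are Asplund functions on $U$. Then (1)–(4) hold with $p_1\in\partial_\varepsilon u_1(x_1)$ and $p_i\in\partial_Fu_i(x_i)$ for $i\ge2$.*

Part (b) of the next statement extends the weak form of Preiss' theorem given in [1, Corollary 2.2].

**Corollary 2.3.** *Let $X$ be any Banach space.*

(a) *If $u$ is lower semicontinuous and tame on $X$, then $\partial_Fu$ is nonempty on a dense subset of $\operatorname{dom}u$.*

(b) *Let $u:X\to\mathbb R$ be locally uniformly continuous, with $u$ and $-u$ tame on $X$. For every $x\in X$, $\varepsilon>0$ and Osgood function $\omega$, there are $x_1,x_2\in B(x,\varepsilon)$, $p^-\in\partial_Fu(x_1)$ and $p^+\in-\partial_F(-u)(x_2)$ such that*
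$$\|p^--p^+\|<\varepsilon\qquad\text{and}\qquad\omega\big(\max(\|p^-\|,\|p^+\|)\big)\|x_1-x_2\|<\varepsilon .$$

For (a), Ekeland's principle gives a dense set of points $x_0\in\operatorname{dom}u$ at which $u+C\|\cdot-x_0\|$ has a local minimum for some $C>0$. Theorem 2.1 applies to this sum. For (b), apply it to $u+(-u)$ with $p=0$.

**Remark 2.4.** (1) A space with a $\mathcal C^1$ bump function is an Asplund space. By Facts 1.1 and 1.3(a), Theorem 2.1 therefore contains [1, Theorem 2.1]. In Asplund spaces, only assertion (4) is new, and the case $\omega(t)=1+t$ is the estimate of [5], [6].

(2) For the functions $g\circ T$ of Fact 1.3(b), even with $T$ linear, it is not enough to apply the known rule in $Z$. That produces points of $Z$ which need not lie in $T(X)$.

We now describe the two ingredients of the proof. Let $E$ be a Banach space. For a nonempty bounded set $K\subset E^*$, put
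$$\ell_K(v)=\inf\{\langle q,v\rangle;\ q\in K\}.$$
This function is Lipschitz, positively homogeneous and superadditive. We say that $K$ *supports* $f$ at $z\in\operatorname{dom}f$ *with radius* $r>0$ if
$$f(z+v)\ge f(z)+\ell_K(v)\qquad\text{whenever }\|v\|<r .$$
If no radius is mentioned, we mean that this holds for some $r>0$. In that case,
$$f(z+v)\ge f(z)+\langle q,v\rangle-(\operatorname{diam}K)\|v\|\qquad\text{for }q\in K,\ \|v\|<r,\tag{2.1}$$
$$df(z;h)\ge\ell_K(h)\qquad\text{for }h\in E.\tag{2.2}$$

Let $\mathcal K$ be the set of nonempty weak\* compact convex subsets of $E^*$. The map $K\mapsto\ell_K$ is an order reversing bijection from $\mathcal K$ onto the set of continuous, concave, positively homogeneous functions on $E$. Hence $\mathcal K$ is complete for the Hausdorff metric
$$d_{\mathcal K}(K,L)=\sup_{\|v\|\le1}|\ell_K(v)-\ell_L(v)|.$$

An *usco* from a topological space $M$ into $E^*$ is a weak\* upper semicontinuous map with nonempty weak\* compact values. We use two standard facts [15, Section 3.1]. Every usco contains a minimal one, and every minimal usco $\Psi$ has the following property:

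**(Q)** If $O\subset M$ is open and a weak\* open set $W$ meets $\Psi(O)$, then $\Psi(O')\subset W$ for some nonempty open $O'\subset O$.

Minimal uscos are a classical tool for the differentiability of convex functions; see [15], [16]. The first ingredient attaches one to an arbitrary lower semicontinuous function.

**Theorem 2.5.** *Let $E$ be any Banach space and $f:E\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous. Assume that $K\in\mathcal K$ supports $f$ at $\bar z$, and let $\eta>0$. Then there are a nonempty completely metrizable space $M$, a map $z:M\to\operatorname{dom}f$ with $z$ and $f\circ z$ continuous, and a minimal usco $\Psi$ from $M$ into $E^*$ such that, for every $m\in M$:*

(a) *$\|z(m)-\bar z\|<\eta$, $\ |f(z(m))-f(\bar z)|<\eta$ and $\Psi(m)\subset K+\eta B^*$;*

(b) *$\Psi(O)$ supports $f$ at $z(m)$ for every neighbourhood $O$ of $m$.*

The second ingredient is the only place where Definition 1.2 is used.

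**Proposition 2.6.** *Let $u:X\to\mathbb R\cup\{+\infty\}$, let $U\subset X$ be open and let $M$ be completely metrizable. Let $x:M\to U\cap\operatorname{dom}u$ be such that $x$ and $u\circ x$ are continuous. Let $\Psi$ map $M$ to nonempty subsets of a bounded subset of $X^*$. Assume that $\Psi$ satisfies* (Q), *and that $\Psi(O)$ supports $u$ at $x(m)$ whenever $O$ is a neighbourhood of $m$.*

(a) *If $u$ is tame on $U$, then $\Psi(m)\subset\partial_Fu(x(m))$ for all $m$ in a residual subset of $M$.*

(b) *If $u$ is an Asplund function on $U$ and $\delta>0$, then every nonempty open subset of $M$ contains a nonempty open set $O$ with $\operatorname{diam}\Psi(O)\le\delta$.*

We first deduce the sum rules from these two statements.

**Proof of Theorem 2.1.** Put $u=\sum u_i$ and $\eta=\varepsilon/8$. Choose $r>0$ as in Definition 1.4, so small that $B(x_0,2r)\subset U$, each $u_i$ is bounded below on $B(x_0,r)$, and
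$$u(y)\ge u(x_0)+\langle p,y-x_0\rangle-\eta\|y-x_0\|\qquad\text{for }y\in B(x_0,2r).\tag{2.3}$$
Give $E=X^k$ the maximum norm, so that $E^*$ carries the sum norm, and let $z_0=(x_0,\dots,x_0)$. For $z=(x_1,\dots,x_k)$ and $n\ge0$, set
$$f(z)=\sum_iu_i(x_i),\qquad\Delta(z)=\max_{i,j}\|x_i-x_j\|,$$
$$g_n(z)=-\langle p,x_1-x_0\rangle+2\eta\|x_1-x_0\|+n\Delta(z).$$
The numbers $\mu_n=\inf_{B(z_0,r)}(f+g_n)$ are finite, nondecreasing and at most $u(x_0)$.

For $n\ge1$, Ekeland's principle gives $z_n=(x_{1,n},\dots,x_{k,n})\in B(z_0,r)$ which minimizes $f+g_n+\eta\|\cdot-z_n\|$ on $B(z_0,r)$ and satisfies
$$(f+g_n)(z_n)\le\mu_n+2^{-n}\le u(x_0)+2^{-n}.\tag{2.4}$$
Since $\mu_{n-1}\le(f+g_n)(z_n)-\Delta(z_n)$, we have $\Delta(z_n)\le\mu_n-\mu_{n-1}+2^{-n}$. Therefore
$$\sum_n\Delta(z_n)<\infty.\tag{2.5}$$
In particular $\Delta(z_n)\to0$. Definition 1.4 and (2.3) then give
$$f(z_n)\ge u(x_0)+\langle p,x_{1,n}-x_0\rangle-\eta\|x_{1,n}-x_0\|-o(1).$$
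Comparing with (2.4), we get $\eta\|x_{1,n}-x_0\|\to0$, so $z_n\to z_0$. By (2.4) and lower semicontinuity, $f(z_n)\to f(z_0)$.

From now on $n$ is large. Then $z_n$ is interior to $B(z_0,r)$. As $\Delta$ is a seminorm, all small $w=(w_1,\dots,w_k)$ satisfy
$$f(z_n+w)-f(z_n)\ge\langle p,w_1\rangle-n\Delta(w)-3\eta\|w\| .$$
The right hand side is $\ell_{K_n}(w)$ for some $K_n\in\mathcal K$. Apply Theorem 2.5 to $f$, $K_n$ and $z_n$, with tolerance $2^{-n}$. We obtain $M$, $z(\cdot)=(x_1(\cdot),\dots,x_k(\cdot))$ and $\Psi$, with $x_i(M)\subset U$. Testing on $w=(h,\dots,h)$ and using $\Delta(w)\le2\|w\|$, we see that every $q=(q_1,\dots,q_k)\in\Psi(M)$ satisfies
$$\Big\|\sum_iq_i-p\Big\|\le3\eta+2^{-n},\qquad\|q\|\le\|p\|+2n+3\eta+2^{-n}\le3n.\tag{2.6}$$

Let $\Psi_i(m)$ be the $i$-th coordinate projection of $\Psi(m)$. The map $\Psi_i$ inherits (Q). Varying only the $i$-th coordinate in Theorem 2.5(b) shows that $\Psi_i(O)$ supports $u_i$ at $x_i(m)$ for every neighbourhood $O$ of $m$. The functions $m\mapsto u_i(x_i(m))$ are finite and lower semicontinuous, and their sum is continuous, so each of them is continuous.

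By Proposition 2.6(a) and Baire's theorem, there is $m\in M$ such that $\Psi_i(m)\subset\partial_Fu_i(x_i(m))$ for all $i$. Put $z_n'=(x'_{1,n},\dots,x'_{k,n})=z(m)$ and choose $(p_{1,n},\dots,p_{k,n})\in\Psi(m)$.

We have $z_n'\to z_0$ and $f(z_n')\to f(z_0)$. Since each $u_i$ is lower semicontinuous, $u_i(x'_{i,n})\to u_i(x_0)$ for every $i$. Together with (2.6), this gives (1), (2) and (3) for all large $n$.

By (2.5), $\sum\Delta(z_n')<\infty$, whereas $\sum1/\omega(3n)=\infty$. Hence $\omega(3n)\Delta(z_n')<\varepsilon$ for infinitely many $n$. For these $n$, (4) follows from (2.6). $\square$

**Proof of Theorem 2.2.** Only the choice of $m$ changes. Applying Proposition 2.6(b) successively to $\Psi_2,\dots,\Psi_k$, we find a nonempty open $O\subset M$ with $\operatorname{diam}\Psi_i(O)\le\eta/k$ for $i\ge2$. By (2.6), for large $n$,
$$\operatorname{diam}\Psi_1(O)\le2(3\eta+2^{-n})+\eta\le\varepsilon .$$
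Proposition 2.6(a) gives $m\in O$ with $\Psi_i(m)\subset\partial_Fu_i(x_i(m))$ for $i\ge2$. By (2.1), $\Psi_1(m)\subset\partial_\varepsilon u_1(x_1(m))$. $\square$

The proof of Theorem 2.5 rests on the next lemma, which allows us to cut a supporting set by a half-space after moving the base point slightly. Its use of Ekeland's principle along a segment comes from Zagrodny's approximate mean value theorem [17].

**Lemma 2.7.** *Let $f$ be lower semicontinuous on $E$, let $K\in\mathcal K$ support $f$ at $z$ with radius $r$, and let $\rho,\gamma>0$. There is $s>0$ with the following property. If $\|v\|<s$, $c\in\mathbb R$ and $f(z+v)-f(z)<c$, then there are $z'\in\operatorname{dom}f$ and $K'\in\mathcal K$ such that:*

(a) *$\|z'-z\|<\gamma$ and $|f(z')-f(z)|<\gamma$;*

(b) *$K+\rho B^*$ supports $f$ at $z'$ with radius $r/4$;*

(c) *$K'$ supports $f$ at $z'$, $\ K'\subset K+\rho B^*$, and $\langle q,v\rangle\le c$ for all $q\in K'$.*

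**Proof.** We may assume that $z=0$ and $f(0)=0$. Put
$$L=K+\tfrac\rho2B^*,\qquad L'=K+\rho B^*,\qquad R=\sup_{q\in L'}\|q\|.$$
Choose $s\in(0,r/2)$ so that $4Rs/\rho<\min(\gamma,r/4)$ and $4R^2s/\rho+2Rs<\gamma$.

If $c\ge R\|v\|$, take $z'=0$ and $K'=K$. Otherwise choose $\kappa>0$ with $f(v)<c-2\kappa$. On $B(0,r/2)\times[0,1]$, consider the lower semicontinuous function
$$\Theta(x,t)=f(x)-\ell_L(x-tv)-t(c-2\kappa)$$
and the complete metric
$$d\big((x,t),(x',t')\big)=\tfrac\rho2\|(x-tv)-(x'-t'v)\|+\kappa|t-t'|,$$
which is equivalent to the product metric. Since $\ell_L=\ell_K-\frac\rho2\|\cdot\|$ is $R$-Lipschitz,
$$\Theta(x,t)\ge f(x)-\ell_L(x)-2Rs\ge\tfrac\rho2\|x\|-2Rs.\tag{2.7}$$
Moreover, $\Theta(x,0)\ge0$ for all $x$, while $\Theta(v,1)<0$.

Ekeland's principle gives a point $(z',\tau)$ with $\Theta(z',\tau)<0$ which minimizes $\Theta+d(\cdot,(z',\tau))$. Necessarily $\tau>0$. By (2.7),
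$$\|z'\|\le4Rs/\rho\qquad\text{and}\qquad\ell_K(z')\le f(z')\le\ell_L(z')+2Rs .$$
This proves (a), and shows that $\|z'\|<r/4$.

Let $\|w\|<r/4$ and $0\le t\le\tau$. Compare $(z',\tau)$ with $(z'+w,\tau-t)$ and use the superadditivity of $\ell_L$. This gives
$$\begin{aligned}f(z'+w)-f(z')&\ge\ell_L(z'-\tau v+w+tv)-\ell_L(z'-\tau v)-\tfrac\rho2\|w+tv\|-t(c-\kappa)\\&\ge\ell_{L'}(w+tv)-t(c-\kappa).\end{aligned}$$
Taking $t=0$ proves (b).

Now maximize over $t$. The function $\langle q,w+tv\rangle-t(c-\kappa)$ is affine and continuous in each variable on the compact convex sets $[0,\tau]$ and $L'$. The minimax theorem yields
$$f(z'+w)-f(z')\ge\min_{q\in L'}\Big[\langle q,w\rangle+\tau\big(\langle q,v\rangle-c+\kappa\big)^+\Big].\tag{2.8}$$
Taking $w=0$ shows that $K'=\{q\in L';\ \langle q,v\rangle\le c\}$ is nonempty. Let $\|w\|<\min(r/4,\tau\kappa/(2R))$. For $q\in K'$, the bracket in (2.8) is at least $\ell_{K'}(w)$. For $q\in L'\setminus K'$, it is at least
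$$-R\|w\|+\tau\kappa\ge R\|w\|\ge\ell_{K'}(w).$$
This proves (c). $\square$

**Proof of Theorem 2.5.** The product $E\times\mathbb R\times(\mathcal K\times(0,\infty))^{\mathbb N}$ is completely metrizable. Let $M_0$ be the set of its points $m=(z,a,(K_n,r_n)_{n\ge1})$ such that $f(z)\le a$ and, for all $n$,
$$K_{n+1}\subset K_n,\qquad f(y)\ge a+\ell_{K_n}(y-z)\ \text{ whenever }\|y-z\|<r_n .$$
The condition $f(z)\le a$ is closed by lower semicontinuity. For fixed $n$ and $y$, the other conditions are closed as well. So $M_0$ is closed. Taking $y=z$ shows that $a=f(z)$ on $M_0$.

Let $M$ be the open subset of $M_0$ defined by
$$\|z-\bar z\|<\eta,\qquad|a-f(\bar z)|<\eta,\qquad d_{\mathcal K}(K_1,K)<\eta.$$
It is completely metrizable. It contains a point with $z=\bar z$ and all $K_n$ equal to $K$. Let $z(m)$ be the first coordinate of $m$. Then $z$ and $f\circ z$ are continuous.

Put $\Phi(m)=\bigcap_nK_n$, a nonempty weak\* compact set. If a weak\* open set $W$ contains $\Phi(m)$, then by compactness it contains some $K_n$, and hence $K_n+\rho B^*$ for some $\rho>0$. So $W$ contains $\Phi(m')$ for all $m'$ near $m$, and $\Phi$ is an usco. Let $\Psi$ be a minimal usco on $M$ contained in $\Phi$. Assertion (a) is clear.

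To prove (b), fix $m=(z,a,(K_n,r_n)_n)\in M$ and a neighbourhood $O$ of $m$. Choose $N$ and $0<\rho<\min_{n\le N}r_n$ such that $O$ contains every point of $M_0$ whose coordinates $z',a',K_1',r_1',\dots,K_N',r_N'$ are at distance at most $\rho$ from those of $m$. Let $R=\sup_{q\in K_1}\|q\|$, and choose $0<\gamma\le\rho$ with $(1+R)\gamma\le\rho r_N/4$. Let $s$ be given by Lemma 2.7 for $K_N$, $z$, $r_N$, $\rho$ and $\gamma$.

Suppose that $\|v\|<s$ and $f(z+v)-f(z)<c$. Take $z'$ and $K'$ from the lemma, and let $r'$ be a radius with which $K'$ supports $f$ at $z'$.

**Claim.** *For $n\le N$, the set $K_n+\rho B^*$ supports $f$ at $z'$ with radius $r_n-\rho$.*

If $\|w\|<r_N/4$, the required inequality follows from Lemma 2.7(b), because $K_N\subset K_n$. If $r_N/4\le\|w\|<r_n-\rho$, then $\|z'+w-z\|<r_n$, and so
$$\begin{aligned}f(z'+w)&\ge f(z)+\ell_{K_n}(z'+w-z)\\&\ge f(z')+\ell_{K_n}(w)-(1+R)\gamma\ \ge\ f(z')+\ell_{K_n}(w)-\rho\|w\|.\end{aligned}$$
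This proves the claim.

Define $m'=(z',f(z'),(K_n',r_n')_n)$ by
$$(K_n',r_n')=(K_n+\rho B^*,\,r_n-\rho)\ \text{ for }n\le N,\qquad(K_n',r_n')=(K',r')\ \text{ for }n>N.$$
Then $m'\in M_0$, hence $m'\in O$. Since $\emptyset\ne\Psi(m')\subset K'$, we get $\ell_{\Psi(O)}(v)\le c$. As $c>f(z+v)-f(z)$ was arbitrary, $\Psi(O)$ supports $f$ at $z$ with radius $s$. $\square$

The remaining proof is a Cantor scheme, in the spirit of Stegall's construction in nonseparable duals [18].

**Proof of Proposition 2.6.** Fix a complete metric on $M$, a rich family $\mathcal R$ as in Definition 1.2, and $\delta>0$. Let $G$ be the union of the open sets $O$ with $\operatorname{diam}\Psi(O)\le\delta$.

(a) Let $A$ be the set of $m\in M$ such that, for every $j\ge1$, some $q\in\Psi(m)$ and $y\in X$ satisfy
$$\|y-x(m)\|<1/j,\qquad u(y)<u(x(m))+\langle q,y-x(m)\rangle-\delta\|y-x(m)\|.\tag{2.9}$$
If $m\notin A$, then $\Psi(m)\subset\partial_\delta u(x(m))$. It is enough to prove that $A$ is nowhere dense, since we can then let $\delta$ run through a sequence tending to $0$.

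Suppose that $A$ is dense in a nonempty open set $O_\emptyset$. By (2.1), the open set $G$ misses $A$, so it misses $O_\emptyset$. Three operations are then available inside every nonempty open $O\subset O_\emptyset$.

(i) *There are a unit vector $h$ and nonempty open sets $O_0,O_1\subset O$ such that $\langle q_1-q_0,h\rangle>\delta$ for all $q_0\in\Psi(O_0)$ and $q_1\in\Psi(O_1)$.*

Indeed, $\operatorname{diam}\Psi(O)>\delta$. So for some unit vector $h$ and some real $a$, the set $\Psi(O)$ meets both $\{\langle\cdot,h\rangle<a\}$ and $\{\langle\cdot,h\rangle>a+\delta\}$. Apply (Q) to these half-spaces.

(ii) *Given finitely many vectors of $X$, there is a nonempty open $O'\subset O$ such that their oscillations on $\Psi(O')$ are as small as we wish.*

This is immediate from (Q).

(iii) *Given $j$, there are $y\in X$ and a nonempty open $O'\subset O$ such that (2.9) holds for all $m\in O'$ and all $q\in\Psi(m)$.*

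Take $\bar m\in O\cap A$, with $\bar q$ and $y$ satisfying (2.9). The inequalities are strict, $x$ and $u\circ x$ are continuous, and $\Psi(M)$ is bounded. Hence (2.9) persists for all $m$ in an open neighbourhood $O''\subset O$ of $\bar m$ and all $q\in\Psi(M)\cap W$, where $W$ is a weak\* open neighbourhood of $\bar q$. Apply (Q) to $O''$ and $W$.

We construct by induction nonempty open sets $O_s$, indexed by finite binary sequences, and an increasing sequence $Y_n\in\mathcal R$. In each $Y_n$ we fix a dense sequence $(e_{n,l})_{l\ge0}$. Start from $O_\emptyset$ and any $Y_0\in\mathcal R$.

Suppose that level $n$ is constructed, and let $s$ have length $n$. Apply (i) to $O_s$ to get $h_s$, $O_{s0}$ and $O_{s1}$. Using (ii) and (iii), shrink these two sets so that, for $t=s0$ and $t=s1$:

- $\overline{O_t}\subset O_s$ and $\operatorname{diam}O_t\le2^{-n}$;
- each $e_{i,l}$ with $i,l\le n$ has oscillation at most $2^{-n}$ on $\Psi(O_t)$;
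- some $y_t$ satisfies (2.9) with $j=n+1$, for all $m\in O_t$ and all $q\in\Psi(m)$.

Pick $m_t\in O_t$. Let $Y_{n+1}\in\mathcal R$ contain $Y_n$ and the finitely many vectors $h_s$, $y_t$, $x(m_t)$ chosen at this step.

The space $Y=\overline{\bigcup Y_n}$ belongs to $\mathcal R$. For $\sigma\in\{0,1\}^{\mathbb N}$, the points $m_{\sigma|n}$ converge to a point $m_\sigma\in\bigcap_nO_{\sigma|n}$, and $x_\sigma=x(m_\sigma)$ lies in $Y\cap U$. Choose $q_\sigma\in\Psi(m_\sigma)$.

Since $\Psi(M)$ is bounded, the oscillation of every $h\in Y$ on $\Psi(O_{\sigma|n})$ tends to $0$. By (2.2),
$$d(u|_Y)(x_\sigma;h)\ge\lim_n\ell_{\Psi(O_{\sigma|n})}(h)=\langle q_\sigma,h\rangle .$$
Thus $q_\sigma|_Y\in\partial_H(u|_Y)(x_\sigma)$. The points $y_{\sigma|n}\in Y$ show that $q_\sigma|_Y\notin\partial_F(u|_Y)(x_\sigma)$. The vectors $h_s\in Y$ show that the uncountably many functionals $q_\sigma|_Y$ are at mutual distances greater than $\delta$. This contradicts tameness.

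(b) We must show that $G$ is dense. If it is not, take a nonempty open $O_\emptyset$ disjoint from $G$, and repeat the construction without (iii) and without the points $y_t$. We obtain $Y\in\mathcal R$ and uncountably many Hadamard subgradients of $u|_Y$, at points of $Y\cap U$, whose mutual distances exceed $\delta$. This is impossible for an Asplund function. $\square$

## 3. Optimality of the assumptions and of the estimate

We do not claim that tameness is necessary for an individual family to satisfy the sum rule. However, in a separable space, the separable sets are the only weak\* analytic sets which can serve as exceptional sets. Here *weak\* analytic* means a weak\* continuous image of a Polish space; this includes all weak\* Borel sets.

**Proposition 3.1.** *Let $X$ be separable and let $S\subset X^*$ be weak\* analytic. The following are equivalent:*

(a) *$S$ is norm separable.*

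(b) *Conclusions (1)–(3) of Theorem 2.1 hold, for all $x_0$, $p\in\partial_F(u_1+u_2)(x_0)$ and $\varepsilon>0$, whenever $u_1,u_2$ are Lipschitz and $\partial_Hu_i(x)\setminus\partial_Fu_i(x)\subset S$ for all $x$ and $i$.*

For a convex summand, the assumption of Theorem 2.2 is also necessary.

**Proposition 3.2.** *Let $u_2$ be a continuous convex function on any Banach space $X$. The following are equivalent:*

(a) *$u_2$ is an Asplund function on $X$.*

(b) *Conclusions (1)–(3) of Theorem 2.2 hold for every Lipschitz function $u_1$ and all $x_0$, $p\in\partial_F(u_1+u_2)(x_0)$ and $\varepsilon>0$.*

Both proofs use the following form of Šmulyan's test.

**Fact 3.3.** *Let $L\subset X^*\times\mathbb R$ be nonempty and weak\* compact. Assume that every nonempty relatively open subset of $L$ contains points $(q,a)$ and $(q',a')$ with $\|q-q'\|>\delta$. Then the concave Lipschitz function*
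$$v(x)=\min\{\langle q,x\rangle+a;\ (q,a)\in L\}$$
*satisfies $\partial_\varepsilon v(x)=\emptyset$ for all $x$ and all $\varepsilon<\delta/2$.*

Suppose that $p\in\partial_\varepsilon v(x)$, and let $\varepsilon<\varepsilon'<\delta/2$. Choose $t>0$ such that $v(x+h)\ge v(x)+\langle p,h\rangle-\varepsilon't$ when $\|h\|=t$. Every $(q,a)\in L$ with $\langle q,x\rangle+a<v(x)+(\delta/2-\varepsilon')t$ then satisfies $\langle q-p,h\rangle\ge-\delta t/2$ for these $h$. So $\|q-p\|\le\delta/2$ on a nonempty relatively open subset of $L$, a contradiction.

**Proof of Proposition 3.1.** Theorem 2.1 shows that (a) implies (b). Suppose that $S=\pi(P)$ is not norm separable, where $P$ is Polish and $\pi$ is weak\* continuous. There are $\delta>0$ and an uncountable $T\subset P$ such that $\|\pi(t)-\pi(t')\|>\delta$ for distinct $t,t'\in T$. After discarding countably many points, $T$ has no isolated points.

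Fix a complete metric on $P$ and a singleton $T_0\subset T$. Obtain $T_{n+1}$ from $T_n$ by adding, for each $t\in T_n$, a point of $T\setminus\{t\}$ within $2^{-n}$ of $t$. The union of the $T_n$ is totally bounded and has no isolated points, so its closure $C$ is compact and $L=\pi(C)\times\{0\}$ satisfies the assumption of Fact 3.3.

Let $v$ be the corresponding function. If $q\in\partial_Hv(x)$ and $q'\in\pi(C)$ attains the minimum defining $v(x)$, then $\langle q,h\rangle\le\langle q',h\rangle$ for all $h$. Hence $q=q'\in S$. Since $-v$ is convex, the pair $u_1=v$, $u_2=-v$ satisfies the assumptions of (b). Its sum is $0$, but $\partial_Fu_1$ is empty everywhere. $\square$

**Proof of Proposition 3.2.** Theorem 2.2 shows that (a) implies (b). If (a) fails, the subgradients of $u_2|_Y$ form a nonseparable set for some closed separable subspace $Y$. Each of them extends to a subgradient of $u_2$ by the Hahn-Banach theorem. We thus find $\delta>0$ and a bounded uncountable set $T\subset X^*\times\mathbb R$ such that:

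- for $(q,a)\in T$, the function $u_2+q+a$ is nonnegative on $X$ and vanishes at a point of $Y$;
- for distinct elements of $T$, the restrictions $q|_Y$ are at distance greater than $\delta$.

Let $\pi(q,a)=(q|_Y,a)$. Bounded subsets of $Y^*\times\mathbb R$ are separable and metrizable for the weak\* topology, so we may assume that $\pi(T)$ has no isolated points for that topology. Let $\overline T$ be the weak\* closure of $T$. By Zorn's lemma, there is a minimal compact $L\subset\overline T$ with $\pi(L)=\pi(\overline T)$.

If $V\subset L$ is nonempty and relatively open, then $\pi(L)\setminus\pi(L\setminus V)$ is nonempty and relatively open in $\pi(L)$. It therefore contains two points of $\pi(T)$, and their preimages in $L$ lie in $V$. So Fact 3.3 applies to $L$.

The corresponding function $v$ satisfies $v+u_2\ge0$, with equality at some $x_0\in Y$. Thus $0\in\partial_F(v+u_2)(x_0)$, while $\partial_\varepsilon v$ is empty everywhere for $\varepsilon<\delta/2$. $\square$

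**Remark 3.4.** In a space which is not Asplund, $\partial_\varepsilon u_1$ can never be replaced by $\partial_Fu_1$ in Theorem 2.2. Such a space has an equivalent norm $N$ which is nowhere Fréchet differentiable [11, Theorem I.5.3]. Take $e^*\in X^*\setminus\{0\}$ and set
$$u_1(x)=-|\langle e^*,x\rangle|\,(1+N(x)),\qquad u_2(x)=2|\langle e^*,x\rangle| .$$
Then $u_2$ is a Lipschitz Asplund function and $u_1+u_2$ has a local minimum at $0$.

On $\ker e^*$ we have $du_1(x;h)\le-|\langle e^*,h\rangle|$, which excludes subgradients. Elsewhere $|e^*|$ is positive and smooth, so a Fréchet subgradient of $u_1$ would give one of $-N$, and hence a point of differentiability of $N$. Thus $\partial_Fu_1$ is empty everywhere.

Finally, the Osgood condition is exactly what assertion (4) requires.

**Proposition 3.5.** *Let $\omega:[0,\infty)\to(0,\infty)$ be nondecreasing, with $\int_0^\infty dt/\omega(t)<\infty$. There are a lower semicontinuous $u_1:\mathbb R\to\mathbb R$ and a uniformly continuous $u_2:\mathbb R\to\mathbb R$ such that $u_1+u_2$ has a local minimum at $x_0=0$, but conclusions (1), (2) and (4) of Theorem 2.1 are incompatible for small $\varepsilon$.*

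**Proof.** The function $\lambda(t)=e^{-t}+\int_{t-1}^tds/\omega(s^+)$ is continuous, strictly decreasing and integrable on $[0,\infty)$, and $\lambda\ge1/\omega$. Its inverse $\psi$, extended by $0$ beyond $\lambda(0)$, is continuous and integrable on $(0,\infty)$. Put
$$u_1(0)=0,\qquad u_1(x)=1\ \text{ for }x\ne0,\qquad u_2(x)=-\int_0^{|x|}\psi(s)\,ds .$$
The sum has a local minimum at $0$. Let $\varepsilon<\min(1,\lambda(0))$. Condition (2) forces $x_1=0$, and $x_2\ne0$ because $\partial_Fu_2(0)=\emptyset$. Hence $|p_2|=\psi(|x_2|)$. By (1),
$$|x_1-x_2|=\lambda(|p_2|)\ge1/\omega(|p_2|),$$
which contradicts (4). $\square$

## 4. Application to Hamilton-Jacobi equations

Let $X$ be any Banach space. We assume that $H:X\times X^*\to\mathbb R$ satisfies
$$|H(x,p)-H(y,q)|\le\theta\Big(\|p-q\|+\omega\big(\max(\|p\|,\|q\|)\big)\|x-y\|\Big),\tag{4.1}$$
where $\omega$ is an Osgood function and $\theta:[0,\infty)\to[0,\infty]$ is nondecreasing with $\theta(0+)=0$. The uniformly continuous Hamiltonians of [1] correspond to $\omega=1$. Osgood conditions are classical in uniqueness theory; the point here is that no assumption is made on $X$.

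As in Crandall and Lions [19], we define solutions through Fréchet semidifferentials.

**Definition 4.1.** An upper semicontinuous $u:X\to\mathbb R$ is a *viscosity subsolution* of $F(x,u,Du)=0$ if $F(x,u(x),p)\le0$ for all $x$ and all $p\in-\partial_F(-u)(x)$. A lower semicontinuous $v:X\to\mathbb R$ is a *viscosity supersolution* if $F(x,v(x),p)\ge0$ for all $x$ and all $p\in\partial_Fv(x)$. A *viscosity solution* is both.

The two proofs below follow [1, Section 3], with Theorem 2.1 in place of the sum rule used there.

**Proposition 4.2.** *Assume (4.1). Let $u$ be a bounded subsolution and $v$ a bounded supersolution of $u+H(x,Du)=0$. If one of them is locally uniformly continuous, and $-u$ and $v$ are tame on $X$, then $u\le v$.*

**Proof.** Let $\varepsilon>0$. Ekeland's principle gives a point $x_0$ which minimizes $v-u+\varepsilon\|\cdot-x_0\|$ and satisfies $(v-u)(x_0)\le\inf(v-u)+\varepsilon$. Apply Theorem 2.1 with $p=0$ to the three tame functions $v$, $-u$ and $\varepsilon\|\cdot-x_0\|$. Since $\|p_3\|\le\varepsilon$, we have $\|p_1+p_2\|<2\varepsilon$. By (2), (4) and (4.1),
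$$\begin{aligned}\inf(v-u)&\ge v(x_1)-u(x_2)-3\varepsilon\\&\ge H(x_2,-p_2)-H(x_1,p_1)-3\varepsilon\ \ge\ -\theta(3\varepsilon)-3\varepsilon .\end{aligned}$$
Let $\varepsilon$ tend to $0$. $\square$

By [1, Theorem 3.5], Hamilton-Jacobi operators with uniformly continuous Hamiltonian fail to be singlevalued when $X$ is not an Asplund space. The next result restricts the functions at which this can happen.

**Theorem 4.3.** *Assume (4.1). Let $u:X\to\mathbb R$ be locally uniformly continuous, with $u$ and $-u$ tame on $X$, and let $f,g:X\to\mathbb R$ be continuous. If $u$ is a viscosity solution of both $H(x,Du)=f$ and $H(x,Du)=g$, then $f=g$.*

**Proof.** Fix $x\in X$ and $\varepsilon>0$, and take $x_1,x_2,p^-,p^+$ from Corollary 2.3(b). Then
$$g(x_1)-f(x_2)\le H(x_1,p^-)-H(x_2,p^+)\le\theta(2\varepsilon).$$
Letting $\varepsilon$ tend to $0$ gives $g(x)\le f(x)$. The reverse inequality follows by symmetry. $\square$

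**Remark 4.4.** Tameness of $u$ alone is not enough. The counterexample of [1, Theorem 3.5] is a nowhere Fréchet differentiable norm, which is convex and therefore tame.
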